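# Adversarial Convex Bandits with Low-Rank Curvature Have Regret $\tilde O(d\sqrt n)$ on Every Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial bandit convex optimization on an arbitrary convex body in $\mathbb R^d$ when the losses are curved in only $k$ unknown directions. The losses are $f_t(x)=\langle v_t,x\rangle+g_t(U_tx)$, where $v_t$ and $g_t$ change freely and $U_t\in\mathbb R^{k\times d}$ is constant on each of $s\le d$ unknown time intervals. We prove that the minimax regret over $n$ rounds is $\tilde O((d+k\sqrt{sd})\sqrt n)$. Thus the worst-case rate $d\sqrt n$ of linear bandits is attainable whenever $sk^2\le d$. For a fixed subspace this covers every rank up to $\sqrt d$, and this threshold is sharp. The proof fits a Gaussian to the posterior of the best action by entropic optimal transport. Stein's identity confines the cost of Gaussian exploration to the curved directions, and a one-sided $K$-convexity inequality keeps the Gaussian inside the body.

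## 1 Introduction

Bandit convex optimization asks a learner to compete with the best fixed point of a convex body $K\subset\mathbb R^d$ while observing one value of each loss. For linear losses, regret $\tilde O(d\sqrt n)$ is attainable on every body [BCK12]. For convex losses the best upper bound is $\tilde O(d^{3/2}\sqrt n)$ [BJLR26], and a lower bound of order $d^{4/3}\sqrt n$ shows that curvature has a real price [RH26].

This raises the question of how much curvature is free. Lattimore [Lat21] obtained $\tilde O(d\sqrt n)$ for ridge losses $g_t(\langle\theta,x\rangle)$ with one fixed, unknown direction. He noted that this class does not contain adversarial linear bandits, and asked whether the direction has to be fixed. His argument is one-dimensional. To our knowledge, even for two fixed directions, the published bounds for general bodies do not improve on those for arbitrary convex losses.

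We determine the largest rank at which the linear rate survives. Our contributions are the following.

- Theorem 2 gives regret $\tilde O((d+k\sqrt{sd})\sqrt n)$ on every convex body, against adversarial links and linear terms. It assumes no smoothness, monotonicity or Lipschitz condition.
- We draw two consequences.
  - For a fixed subspace, the regret is $\tilde O(d\sqrt n)$ for all $k\le\sqrt d$. Theorem 4 shows that the exponent $1/2$ cannot be raised.
  - A ridge direction may change $d-1$ times, in the presence of an arbitrary linear term, without changing the rate (Corollary 5).

Section 2 introduces the model and analyzes one Gaussian query. Section 3 contains the upper bound, Section 4 its implications, and Section 5 the remaining questions. Proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $|x|_A^2=x^\top Ax$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The vector $Z$ is standard Gaussian. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\log n$.

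### 1.1 Related work

**Convex bandits.** We use minimax duality and the information-theoretic method [RV16, BDKP15, Lat20], with a potential other than entropy as in [LS19]. Gaussian queries with quadratic surrogates come from [LG23, FHLM24], which build on [BEL21]. Lemma 1 is a version of that technique. The hard losses in Theorem 4 adapt the hidden tube of [RH26], and the same exponent appears for a related family in [HG27].

**Low-dimensional structure.** Besides [Lat21], structured losses are studied in [SNNJ21], with a known scalar inner map, and in [MST19], for low-rank pricing. That Stein's identity ties Gaussian averages of a multi-index function to its index space underlies principal Hessian directions [Li92] and the gradient decomposition of [MPG+23]. We apply this principle to the smoothed Hessian.

**Gaussian widths.** The first term of our potential is an entropic version of Fernique's functional [Tal21], and is closely related to Gaussian smoothing in online learning [ALST14]. Lemma 3 combines the polynomial argument for $K$-convexity [Pis89] with a positivity property of convex functions under Gaussian interpolation [Hu97]. Gaussians are fitted into non-symmetric bodies by a different method in [BK25].

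## 2 Preliminaries: Convex Bandits and the Curvature Subspace

An adversary fixes $f_1,\dots,f_n$ in advance. In round $t$, the learner plays $x_t\in K$ and observes $f_t(x_t)$.

**Assumption 1** (Low-rank curvature). Each $f_t:K\to[0,1]$ is convex and equals $\langle v_t,x\rangle+g_t(U_tx)$ for some $v_t\in\mathbb R^d$, $U_t\in\mathbb R^{k\times d}$ and function $g_t$. There are at most $s-1$ indices with $U_{t+1}\ne U_t$.

The learner knows only $K,n,k,s$. The minimax regret is
$$\mathfrak R_n(K,k,s)=\inf_{\text{learner}}\ \sup_{(f_t)}\ \sup_{x\in K}\ \mathbb E\sum_{t=1}^n\big(f_t(x_t)-f_t(x)\big).$$

### 2.1 Warm-Up: One Gaussian Query

For a convex Lipschitz $F:\mathbb R^d\to\mathbb R$, let $\bar F(y)=\mathbb EF(y+Z)$. Stein's identity gives
$$\nabla\bar F(0)=\mathbb E[F(Z)Z],\qquad H_F:=\nabla^2\bar F(0)=\mathbb E[F(Z)(ZZ^\top-I)]\succeq0,$$
so both quantities can be estimated from one query.

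**Lemma 1.** *Let $F$ be convex and $\Lambda$-Lipschitz, $L\ge3$ and $\delta=5\Lambda e^{-L}$. For every $\xi\in\mathbb R^d$, with $w=1/(1+|\xi|)$,*
$$\big\langle\nabla\bar F(w\xi/L)-\nabla\bar F(0),\xi\big\rangle\ge\frac{w}{3L}\xi^\top H_F\xi-\delta|\xi|,\tag{2.1}$$
$$\bar F(0)-F(\xi)\le-\langle\nabla\bar F(0),\xi\rangle+\Big\langle H_F,\,3I-\frac{w}{6L}\xi\xi^\top\Big\rangle+\delta(d+|\xi|).\tag{2.2}$$
*If $F(y)$ is an affine function plus a function of $\Pi y$, for an orthogonal projection $\Pi$, then $3I$ may be replaced by $6\Pi-3I$.*

The term $3\operatorname{tr}H_F$ is the cost of exploration. When $\Pi$ is unknown, the posterior mean of $6\Pi-3I$ has at most $2k$ positive eigenvalues. Only in these directions must the Gaussian be thin enough for the negative quadratic term to cover the cost.

## 3 Regret on General Convex Bodies

**Theorem 2.** *For every convex body $K\subset\mathbb R^d$, all $1\le k,s\le d$ and all $n\ge2$,*
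$$\mathfrak R_n(K,k,s)\lesssim\big(d+k\sqrt{sd}\big)\sqrt n\,\log^8n.$$

**Remark.** For $s=1$, the endpoints $k=1$ and $k=d$ recover the rates of [Lat21] and [BJLR26] up to logarithms.

In the proof, a Bayesian learner samples from a Gaussian centered at a trimmed posterior mean of the best action. The Gaussian must be wide enough to be informative and thin along the curved directions already located. It must also fit inside $K$. We choose its covariance by minimizing a potential whose first-order conditions yield all three properties. The last one uses the following inequality, which needs no symmetry.

**Lemma 3.** *Let $\varphi,J:\mathbb R^d\to\mathbb R$ be convex, with Lipschitz constants whose product is at most $2^L$, where $L\ge3$. Suppose that $\mathbb E\nabla\varphi(Z)=0$ and $\langle\nabla\varphi(x),\nabla J(y)\rangle\le1$ wherever the gradients exist. Then $\langle H_\varphi,H_J\rangle\le15L^2$.*

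## 4 Implications of Low-Rank Curvature

### 4.1 The Rank Threshold

Let $\mathbb B$ be the unit ball. The lower bound for noisy linear bandits [LS20, Theorem 24.2] gives $\mathfrak R_n(\mathbb B,1,1)\gtrsim d\sqrt{n/\log n}$ for $n\ge d^2$, after truncating the noise as in [Lat21]. Theorem 2 is therefore optimal up to logarithms, in the worst case over bodies, whenever $sk^2\le d$. Larger ranks are harder.

**Theorem 4.** *There is an absolute constant $C$ such that, if $n\ge d^5$, $d\ge2$ and $\max\{\sqrt d,C\log n\}\le k\le d$, then*
$$\mathfrak R_n(\mathbb B,k,1)\gtrsim(dk)^{2/3}\sqrt{n/\log n}.$$
*This holds even with $v_t=0$.*

Consequently, for $k=\lfloor d^a\rfloor$ and polynomial horizons $n\ge d^5$, we have $\sup_K\mathfrak R_n(K,k,1)=\tilde O(d\sqrt n)$ if and only if $a\le1/2$.

### 4.2 Moving Ridge Directions

Taking $k=1$ and $s=d$ in Theorem 2 relaxes the fixed direction of [Lat21].

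**Corollary 5.** *On every convex body, convex losses $\langle v_t,x\rangle+g_t(\langle\theta_t,x\rangle)\in[0,1]$ admit regret $\tilde O(d\sqrt n)$, provided that $\theta_t$ changes fewer than $d$ times.*

This class contains both adversarial linear bandits and fixed-direction ridge bandits.

## 5 Conclusion

Up to $\sqrt d$ unknown curved directions can be handled at the rate of linear bandits, on every convex body and against an adversary. The exponent in this threshold is optimal. Three limitations remain.

- The proof uses minimax duality and does not give an efficient algorithm.
- Above the threshold, the factors $k\sqrt d$ in Theorem 2 and $(dk)^{2/3}$ in Theorem 4 do not match.
- We do not claim that the dependence on $s$ is optimal, and we do not treat subspaces that change in every round.

## A Proofs of Section 2.1

**Proof of Lemma 1.** Write $H(y)=\nabla^2\bar F(y)$, so that $0\preceq H(y)\preceq\Lambda I$. For unit vectors $u,v$, the function
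$$m(t)=e^{t^2/2}\,v^\top H(tu)v=(2\pi)^{-d/2}\int e^{t\langle x,u\rangle-|x|^2/2}\,\partial_v^2F(dx)$$
is log-convex, because $\partial_v^2F$ is a nonnegative measure. Also $m(\pm1)\le m_*:=\sqrt e\Lambda$. For $0\le t\le1/L$ and $t'=t/(1+t)$, we get
$$m(t)\le m(0)^{1-t}m_*^t,\qquad m(0)\le m(t)^{1-t'}m_*^{t'}.$$
Moreover, $a^{1-t}m_*^t\le e\max\{a,e^{-L}m_*\}$ for all $a\ge0$. Hence, for $|y|\le1/L$,
$$H(y)\preceq3H_F+\delta I,\qquad H_F\preceq3H(y)+\delta I.\tag{A.1}$$
Integrating the second inequality from $0$ to $y=w\xi/L$ gives (2.1).

For the same $y$, convexity and Stein's identity give
$$F(\xi)\ge\mathbb E\big[F(y+Z)+\langle\nabla F(y+Z),\xi-y-Z\rangle\big]=\bar F(y)+(1-\tfrac wL)\langle\nabla\bar F(y),\xi\rangle-\operatorname{tr}H(y).$$
Now (2.2) follows from $\bar F(y)\ge\bar F(0)+\langle\nabla\bar F(0),y\rangle$, (2.1), (A.1) and $w/L\le1/2$.

Under the last hypothesis, $H_F=\Pi H_F\Pi$. Thus $\langle H_F,3I\rangle=\langle H_F,6\Pi-3I\rangle$. ∎

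## B Proofs of Section 3

### B.1 Proof of Lemma 3

Let $Z_t=tZ+\sqrt{1-t^2}Z'$ with $Z'$ an independent copy of $Z$, and let $q(t)=\mathbb E\langle\nabla\varphi(Z),\nabla J(Z_t)\rangle$. The Hermite expansion gives $q(t)=\sum_jc_jt^j$, where
$$c_0=0,\qquad c_1=\langle H_\varphi,H_J\rangle,\qquad\sum_j|c_j|\le2^L.$$
For smooth functions with bounded Hessians, Gaussian interpolation gives $q'(t)=\mathbb E\langle\nabla^2\varphi(Z),\nabla^2J(Z_t)\rangle\ge0$. By mollification and bounded convergence, $q$ is nondecreasing in general. Therefore $0\le q\le1$ on $[0,1]$.

The Taylor polynomial of degree $\lceil L\rceil$ is within $1$ of $q$ on $[0,1/2]$, so it is bounded there by $2$. Markov's inequality for polynomials gives $c_1\le8\lceil L\rceil^2\le15L^2$. ∎

### B.2 Reduction to a Bayesian problem

We may assume $n\ge\max\{d^2,3\}$, since the regret is at most $n$. By affine invariance and John's theorem, assume $\mathbb B\subset K\subset d\mathbb B$. We may also take the rows of each $U_t$ to be orthonormal.

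Let $L=C_0\log n$. A quantity is *polynomially bounded* if it is at most $(nL)^C$, and *negligible* (written $\mathrm{negl}$) if its absolute value is at most $(nL)^Ce^{-L/C}$. Here $C$ is absolute and does not depend on $C_0$. We fix $C_0$ large enough that the numerical inequalities below hold and every negligible quantity that occurs is at most $n^{-2}$.

Put $K'=(1-1/n)K$ and $\varepsilon=n^{-3}$. We discretize three objects.

*Comparator.* Let $\mathcal Z$ be an $\varepsilon$-net of $(1-2/n)K$ with $\log|\mathcal Z|\lesssim d\log n$. Then $\operatorname{conv}\mathcal Z+\mathbb B/n\subset K'$. Subgradients of $f_t$ on $K'$ have norm at most $n$. Hence a minimizer $z\in\mathcal Z$ of $\sum_tf_t$ is within $3$ of optimal over $K$.

*Subspace.* All subgradients of $f_t$ on $K'$ have the same component $v_t'$ in $\ker U_t$. The supremum of the corresponding tangent planes is therefore $\langle v_t',x\rangle+\tilde g_t(U_tx)$, with $\tilde g_t$ convex and $n$-Lipschitz. Round $U_t$ to a fixed $e^{-L}$-net of the matrices with orthonormal rows, and keep the name $U_t$. The resulting function $F_t$ is convex and $2n$-Lipschitz on $\mathbb R^d$, and $F_t-f_t$ is negligible on $K'$. The tuple $\Theta=(z,U_1,\dots,U_n)$ takes at most $e^{O(sdkL)}$ values.

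*Actions.* The learner picks $X_t\in\mathbb R^d$ and plays the nearest point of a finite $e^{-L}$-net of $K'$. Denote the resulting loss by $h_t(X_t)\in[0,1]$, so that $h_t-F_t$ is negligible on $K'$. The learner retains only the point played and a bit $Y_t\sim\mathrm{Bernoulli}(h_t(X_t))$.

Such a learner is a mixture of finitely many deterministic strategies. By the minimax theorem, it suffices to bound
$$\mathbb E\sum_t\big(h_t(X_t)-F_t(z)\big)$$
for each finitely supported prior on loss sequences, using a learner that knows the prior.

### B.3 The potential

Set
$$\kappa=L^4,\qquad\rho=\kappa d,\qquad\alpha=\kappa\sqrt{d/s},\qquad\beta=1+\alpha k/\rho,\qquad B=\beta\rho L.$$
A *state* is a tuple $\omega=(\pi,P,A,b)$, where $\pi$ is a distribution on $\mathcal Z$, $P\succ0$, $A\succeq0$ and $b\in\mathbb R^d$. Write $S=(P+A)^{-1}$. Let $G\sim\mathcal N(0,P)$, and let $\sigma$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$ and independent of everything else. Define
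$$\varphi(g)=\log\sum_{z'}\pi(z')e^{\langle g,z'\rangle},\qquad\pi_g(z')=\pi(z')e^{\langle g,z'\rangle-\varphi(g)},\qquad R(z)=\mathbb E_\sigma\sqrt{\rho^2+|z+\varepsilon\sigma-b|^2_{S^{-1}}}.$$
The cost of the state at $(z,U)$ is
$$\ell(\omega;z,U)=\mathbb E\varphi(G)-\log\pi(z)+\beta R(z)+\frac{\alpha}{2s}\operatorname{tr}(P^{-1}A)-\frac{\kappa\beta}2\log\det P+\frac\alpha2\log\det(USU^\top)+B.$$

**Lemma 6.** *We always have $\ell\ge\beta R(z)/2$, and some state has $\ell\le2B$ for all $(z,U)$. For every law $\nu$ of $(z,U)$, the function $\mathbb E_\nu\ell$ has a minimizer. At a minimizer, $\pi$ has the same support as $z$.*

**Proof.** Jensen's inequality gives $\mathbb E\varphi(G)\ge0$. By symmetry of $\sigma$,
$$R(z)\ge\varepsilon\,\mathbb E|\sigma|_{S^{-1}}\ge\varepsilon\|S^{-1}\|_{\rm op}^{1/2}/d.\tag{B.1}$$
Since $\kappa\beta d+\alpha k\le2\beta\rho$, the two determinant terms sum to at least $-2\beta\rho\log(dR/\varepsilon)$. The first claim follows from
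$$R/2-2\rho\log(dR/\varepsilon)\ge-2\rho\log(4\rho d/\varepsilon)\ge-\rho L.$$
For the second claim, take $\pi$ uniform, $P=d^{-4}I$, $A=0$ and $b=0$.

On a sublevel set of $\mathbb E_\nu\ell$, (B.1) bounds $P+A$ above. The term $-\log\det P$ then bounds $P$ below, and $R$ bounds $b$. Lower semicontinuity gives a minimizer. Finiteness forces $\pi$ to charge the support of $z$. Deleting any other mass and renormalizing would lower the objective. ∎

Fix $\nu$ and a minimizing state, and take expectations under $\nu$. Define
$$c=\mathbb Ez,\qquad\xi=S^{-1/2}(z+\varepsilon\sigma-c),\qquad M=\mathbb E\frac{\xi\xi^\top}{1+|\xi|},$$
$$\Pi=S^{1/2}U^\top(USU^\top)^{-1}US^{1/2},\qquad\bar\Pi=\mathbb E\Pi,\qquad\Gamma=S^{-1/2}\,\mathbb E[\operatorname{Cov}(\pi_G)]\,S^{-1/2}.$$
Note that $\Pi$ is an orthogonal projection of rank $k$.

**Lemma 7.** *The minimizing state has the following properties.*

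*(a) The average $\mathbb E\pi_G$ is the law of $z$.*

*(b) $\operatorname{tr}\Gamma\le\beta\rho+3s\alpha k$.*

*(c) $\mathbb E_\sigma|\xi|\le5R(z)$, and $S^{\pm1},P^{\pm1}$ are polynomially bounded.*

*(d) $6\bar\Pi-3I\preceq M/(6L)$.*

*(e) $\mathbb P(c+S^{1/2}Z\notin K')\le e^{-L}$.*

**Proof.** The objective is invariant under rescaling $\pi$. Differentiating in $\log\pi(z')$ therefore gives (a).

*First-order conditions.* Let $\xi_0=S^{-1/2}(z+\varepsilon\sigma-b)$ and $w_0=(\rho^2+|\xi_0|^2)^{-1/2}$. Put
$$M_0=\mathbb E[w_0\xi_0\xi_0^\top],\qquad Q=\alpha\bar\Pi-\beta M_0,\qquad\Sigma=S^{-1/2}P^{-1}S^{-1/2}\succeq I.$$
Then $S^{1/2}AS^{1/2}=I-\Sigma^{-1}$. By the heat equation, the derivative of $\mathbb E\varphi(G)$ in $P$ is $\frac12\mathbb E\operatorname{Cov}(\pi_G)$. After conjugation by $S^{-1/2}$, the optimality conditions in $A$ and $P$ read
$$\tfrac\alpha s\Sigma-Q\succeq0,\qquad\big(\tfrac\alpha s\Sigma-Q\big)(I-\Sigma^{-1})=0,\tag{B.2}$$
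$$\Gamma=\kappa\beta\Sigma+\tfrac\alpha s\Sigma(\Sigma-I)+Q.\tag{B.3}$$
By (B.2), $Q$ and $\Sigma$ commute. Their eigenvalues $q_i$ and $\lambda_i$ in a common eigenbasis satisfy $\lambda_i=\max\{1,sq_i/\alpha\}$. Substituting into (B.3) gives
$$\Gamma=\Sigma(\kappa\beta I+Q).\tag{B.4}$$

*Proof of (b).* Since $Q\preceq\alpha\bar\Pi$, we have $q_i\le\alpha$ and $\sum_i(q_i)_+\le\alpha k$. Thus $\lambda_i\le s$ and $\sum_i\lambda_i\le d+sk$. Using $\kappa\le\alpha$ and $\kappa k\le\rho$,
$$\operatorname{tr}\Gamma\le\kappa\beta(d+sk)+s\alpha k\le\beta\rho+3s\alpha k.$$

*Proof of (c).* As $\Gamma\succeq0$, (B.4) gives $\beta M_0\preceq\kappa\beta I+\alpha\bar\Pi$. Hence $\operatorname{tr}M_0\le2\rho$, and
$$\mathbb ER(z)=\mathbb E[1/w_0]=\mathbb E[w_0\rho^2]+\operatorname{tr}M_0\le3\rho.$$
Since $\xi=\xi_0-\mathbb E\xi_0$, it follows that $1+|\xi|\le1+1/w_0+3\rho\le5/w_0$. This proves the first claim, and also $\mathbb E(1+|\xi|)\le15\rho$.

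Optimality in $b$ gives $\mathbb E[w_0\xi_0]=0$, so $M_0\preceq\mathbb E[w_0\xi\xi^\top]\preceq5M$. Then (B.3) implies
$$\kappa\beta\Sigma\preceq\Gamma+5\beta M.\tag{B.5}$$
Both $S^{1/2}\Gamma S^{1/2}$ and $S^{1/2}MS^{1/2}$ are at most $4d^2I$. So (B.5) bounds $S\preceq P^{-1}$, while (B.1) bounds $P\preceq S^{-1}$.

*Proof of (d).* Write $G=S^{-1/2}\Sigma^{-1/2}Z$. By (a), we may couple $z$ with $Z$ by drawing $z\sim\pi_G$. Stein's identity gives $\mathbb E[\xi Z^\top]=\Gamma\Sigma^{-1/2}$. For any $v$ and any unit $u$, Cauchy–Schwarz yields
$$\big(\mathbb E\langle v,\xi\rangle\langle u,Z\rangle\big)^2\le v^\top Mv\cdot\mathbb E\big[\langle u,Z\rangle^2(1+|\xi|)\big]\le16L\rho\,v^\top Mv.$$
In the last step, the event $\langle u,Z\rangle^2>L$ contributes negligibly because $\xi$ is polynomially bounded. With (B.4), this shows
$$\Sigma(\kappa\beta I+Q)^2\preceq16L\rho M.$$
If $q_i\ge\alpha/2$, then $\lambda_i\ge s/2$, and so $\lambda_i(\kappa\beta+q_i)^2\ge s\alpha q_i/4$. Therefore $Q\preceq\frac\alpha2I+\frac{64L\rho}{s\alpha}M$, and
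$$\bar\Pi=\frac{Q+\beta M_0}\alpha\preceq\frac I2+\Big(\frac{64}{L^3}+\frac{10}{L^4}\Big)M\preceq\frac I2+\frac M{36L}.$$

*Proof of (e).* Let $J$ be the gauge of the body $\tilde K=\Sigma^{-1/2}S^{-1/2}(K'-c)$, so that $\langle\nabla J(y),x\rangle\le1$ for $x\in\tilde K$. Let
$$\tilde\varphi(y)=\log\sum_{z'}\pi(z')\exp\big\langle y,\Sigma^{-1/2}S^{-1/2}(z'-c)\big\rangle.$$
By (c), both functions have polynomially bounded Lipschitz constants. The gradient of $\tilde\varphi$ lies in $\tilde K$, and it has mean zero by (a). Lemma 3 gives
$$\langle H_J,\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\rangle\le15L^2.$$
Next, $\zeta=\Sigma^{-1/2}\xi$ lies in $\tilde K$, has mean zero, and satisfies $|\zeta|\le|\xi|$. Applying (2.1) to $J$ at $\zeta$ and averaging gives
$$\langle H_J,\Sigma^{-1/2}M\Sigma^{-1/2}\rangle\le4L.$$
By homogeneity, Stein's identity and (B.5),
$$\mathbb EJ(Z)=\mathbb E\langle\nabla J(Z),Z\rangle=\operatorname{tr}H_J\le(15L^2+20L)/\kappa\lesssim L^{-2}.$$
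Every subgradient $a$ of $J$ satisfies $J(y)\ge\langle a,y\rangle_+$. So the Lipschitz constant of $J$ is at most $\sqrt{2\pi}\,\mathbb EJ(Z)$. Since $\Sigma\succeq I$, composing with $\Sigma^{-1/2}$ increases neither this constant nor, by Jensen's inequality, the Gaussian mean. Gaussian concentration now gives $\mathbb P(J(\Sigma^{-1/2}Z)>1)\le e^{-L}$. ∎

### B.4 Proof of Theorem 2

Let $\tau=\sqrt n/L^3$. We may assume $4B\le\tau$, since otherwise the trivial bound $n\le4BL^3\sqrt n$ suffices. Write $\mathbb E_t$ for expectation given $(X_i,Y_i)_{i<t}$. The posterior depends only on the points played and the bits. Define
$$\Psi_t=\inf_\omega\mathbb E_t\min\{\ell(\omega;z,U_t),\tau\}\in[0,2B].$$
Equivalently, $\Psi_t$ minimizes $\mathbb E_t[\ell\mathbf 1_{\mathcal E}+\tau\mathbf 1_{\mathcal E^c}]$ over states and the finitely many events $\mathcal E$ determined by $(z,U_t)$. By Lemma 6, an optimal pair exists. For this pair,

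- $\mathbb P_t(\mathcal E^c)\le2B/\tau\le1/2$;
- $\ell\le\tau$ almost surely on $\mathcal E$;
- $\omega$ minimizes $\mathbb E_t[\ell\mid\mathcal E]$.

Apply Lemma 7 to the conditional law given $\mathcal E$. **The learner chooses $X_t=c+S^{1/2}Z$**, with a fresh $Z$.

We view $h=h_t(X_t)$ and $F=F_t(X_t)$ as functions of $Z$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Gaussian $L^2$ inner product and norm. By (c) and (e), $\|h-F\|$ is negligible.

*Step 1: Decomposition.* Define the polynomials
$$T_z=-\mathbb E_\sigma\Big[\langle\xi,Z\rangle+\frac{\langle\xi\xi^\top,ZZ^\top-I\rangle}{6L(1+|\xi|)}\Big],\qquad V=\langle6\Pi-3I,ZZ^\top-I\rangle.$$
Let $\bar T$ and $\bar V$ be their posterior means given $\mathcal E$. Apply (2.2), with its last sentence, and average over $\sigma$. On $\mathcal E$ we obtain
$$(h,1)-F_t(z)\le(F,T_z+V)+2n\varepsilon+\mathrm{negl}.$$
Since $\xi$ has mean zero given $\mathcal E$, (d) implies
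$$(F,\bar T+\bar V)=\big\langle H_F,6\bar\Pi-3I-M/(6L)\big\rangle\le0.$$
Replacing $F$ by $h$ in the remaining terms, we conclude that
$$\mathbb E_t[h_t(X_t)-F_t(z)]\le\underbrace{\mathbb E_t[\mathbf 1_{\mathcal E}(h,T_z-\bar T)]}_{r_t}+\underbrace{\mathbb E_t[\mathbf 1_{\mathcal E}(h,V-\bar V)]}_{r'_t}+\frac{4B}\tau+O(n^{-2}).\tag{B.6}$$

*Step 2: Learning the subspace.* The random polynomial $\mathbf 1_{\mathcal E}(V-\bar V)$ is determined by $\Theta$ and has mean zero. Its mean squared norm is at most $72k$. By Cauchy–Schwarz and Pinsker's inequality,
$$r_t'\le\sqrt{72k\,\mathbb E_t\big\|\mathbb E_t[h\mid\Theta]-\mathbb E_th\big\|^2}\le6\sqrt{k\,I_t(\Theta;X_t,Y_t)}.$$
Here the posterior averages of $h$ are taken pointwise, and $I_t$ is mutual information given the history. The chain rule gives
$$\mathbb E\sum_tr_t'\lesssim\sqrt{nk\cdot sdkL}=k\sqrt{sdnL}.\tag{B.7}$$

*Step 3: Learning the comparator.* The map $\xi\mapsto\xi\xi^\top/(1+|\xi|)$ is $3$-Lipschitz. Together with (c) and $R(z)\le2\tau$, this gives, on the support of $\pi$,
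$$\|T_z-T_{z'}\|\le2|z-z'|_{S^{-1}},\qquad\|T_z\|\le20\tau.\tag{B.8}$$
Let $\eta=n^{-1/2}$, and let $u(z')$ be $\eta Y_tT_{z'}(Z)$ clipped to $[-1,1]$. For each $z'$, the quadratic polynomial $\eta T_{z'}$ has norm at most $20L^{-3}$. By hypercontractivity, the expected absolute clipping error is negligible.

Let $\omega'$ be $\omega$ with $\pi$ replaced by $\pi'\propto\pi e^u$. Using (a) and $e^x\le1+x+2x^2$ for $x\le2$, we have on $\mathcal E$
$$\begin{aligned}\ell(\omega';z,U_t)-\ell(\omega;z,U_t)&=-u(z)+\mathbb E_G\log\mathbb E_{\pi_G}e^u\\&\le-u(z)+\sum_{z'}\mathbb P_t(z=z'\mid\mathcal E)\,u(z')+2\,\mathbb E_G\operatorname{Var}_{\pi_G}(u).\end{aligned}$$
After multiplication by $\mathbf 1_{\mathcal E}$, the first two terms on the right have expectation $-\eta r_t+\mathrm{negl}$.

For the third term, let $z',z''$ be independent draws from $\pi_G$. Clipping is a contraction and $Y_t\le1$, so (B.8) gives
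$$\mathbb E\operatorname{Var}_{\pi_G}(u)\le\frac{\eta^2}2\mathbb E\|T_{z'}-T_{z''}\|^2\le4\eta^2\operatorname{tr}\Gamma.$$
By (c), replacing $U_t$ by $U_{t+1}$ changes $\ell$ by at most $\alpha kL$. Use $\omega'$ as a candidate in $\Psi_{t+1}$, with $U_{n+1}=U_n$. This yields
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\eta r_t+8\eta^2\operatorname{tr}\Gamma+\alpha kL\,\mathbb P_t(U_{t+1}\ne U_t)+\mathrm{negl}.$$
Summing over $t$ and applying (b),
$$\mathbb E\sum_tr_t\lesssim(B+s\alpha kL)\sqrt n.\tag{B.9}$$

Finally, $B=L^5(d+k\sqrt{d/s})$ and $s\alpha k=L^4k\sqrt{sd}$. Combining (B.6), (B.7) and (B.9) bounds the regret by a constant times $L^8(d+k\sqrt{sd})\sqrt n$. ∎

## C Proofs of Section 4

**Proof of Theorem 4.** Let $q=\lfloor k/2\rfloor$ and $p=d-q$, and write $x=(a,b)\in\mathbb R^p\times\mathbb R^q$. Draw $W\in\mathbb R^{q\times p}$ and $u\in\mathbb R^p$ with independent standard Gaussian entries. Put
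$$\gamma=\tfrac1{100},\qquad r=(q^2/p)^{1/3},\qquad\Delta=\gamma^2rp/\sqrt n,$$
$$\chi(x)=|Wa/\sqrt q-b|,\qquad f(x)=\Delta\max\{r\chi(x)-1,\,-\langle u,a\rangle/\sqrt p\}.$$
This convex function depends on $q+1\le k$ linear forms. First suppose that the learner observes $f(x_t)+\epsilon_t$, with independent standard Gaussian noise.

Taking $a$ along $u$ and $b=Wa/\sqrt q$ on the unit sphere shows $\mathbb E\min f\le-\Delta/2$, since $p$ and $q$ are large. Suppose for a contradiction that the Bayesian regret is at most $n\Delta/4$. Then $\mathbb E\sum_tf(x_t)\le-n\Delta/4$. With $\chi_t=\chi(x_t)$, the two branches of $f$ give
$$\mathbb E\sum_t\chi_t\le n/r,\qquad\mathbb E\sum_t\langle u,a_t\rangle\ge n\sqrt p/4.\tag{C.1}$$

*An augmented transcript.* Let $m=\lceil\log_2n\rceil$. Let $\psi(y)$ equal $1$ on $[0,\gamma]$, equal $\cos^{2m}\frac{\pi(y-\gamma)}{2\gamma}$ on $[\gamma,2\gamma]$, and vanish afterwards. Splitting according to whether the cosine exceeds $1/2$ gives, on $(\gamma,2\gamma)$,
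$$\frac{\psi'^2}{\psi(1-\psi)}\le\frac{40m^2}{\gamma^2}\Big(\psi+\frac1n\Big).$$
Start with the projection $P_0=I_p$, and let $\delta_t=|P_{t-1}a_t|$. Before the observation in round $t$, draw a bit $\iota_t$ with mean $\psi(\chi_t/\delta_t)$, taking $\iota_t=0$ if $\delta_t=0$. Set
$$e_t=P_{t-1}a_t/\delta_t,\qquad P_t=P_{t-1}-\iota_te_te_t^\top.$$
Then $|P_ta_t|\le\min\{1,\chi_t/\gamma\}$. Add the bits to the transcript, and put $N=\mathbb E\sum_t\iota_t$.

For a fixed transcript, the joint density is locally Lipschitz in $(W,u)$ with Gaussian decay, so we may integrate by parts. Its logarithmic gradient, the score, starts at $-(W,u)$ and gains a martingale increment with each bit and each observation.

*Few bits equal one.* Let $G$ be the current score in $W$. Track $\mathbb E|GP|^2$, where $P$ is the current projection. It starts at $pq$. The increments from bits add at most $40m^2(N+1)/(\gamma^2q)$ in total. By (C.1), those from observations add at most
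$$\frac{\Delta^2r^2}q\,\mathbb E\sum_t|P_ta_t|^2\le\frac{\Delta^2rn}{\gamma q}\le pq.$$
Updating the projection removes $\mathbb E[\iota_t|Ge_t|^2]$, where $G$ includes the increment from $\iota_t$.

Let $y=(Wa_t-\sqrt q\,b_t)/\delta_t$. The field $ye_t^\top$ has divergence $q$ in $W$, so $\mathbb E[\iota_t\langle y,Ge_t\rangle]=-q\,\mathbb E\iota_t$. When $\iota_t=1$, we have $|y|\le2\gamma\sqrt q$. By Cauchy–Schwarz, the amount removed is at least $q\,\mathbb E\iota_t/(4\gamma^2)$. Since the tracked quantity is nonnegative,
$$\frac{qN}{4\gamma^2}\le2pq+\frac{40m^2(N+1)}{\gamma^2q}.$$
For large $C$ we have $q^2\ge320m^2$, and hence $N\le16\gamma^2p+1\le p/100$.

*The vector $u$ remains unknown.* Let $g$ be the final score in $u$, to which the bits do not contribute. The gradient $\nabla_uf(x_t)$ vanishes unless $r\chi_t\le1+|u|/\sqrt p$. The same accounting therefore gives
$$\mathbb E|P_ng|^2\le p+\frac{4n\Delta^2}{\gamma^2r^2p}=(1+4\gamma^2)p.$$
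Let $\hat u$ be the mean of $u$ given the transcript. Integration by parts gives $\mathbb E\langle u-\hat u,P_ng\rangle=-(p-N)$. By Cauchy–Schwarz, $\mathbb E|u-\hat u|^2\ge0.97p$, so $\mathbb E|\hat u|^2\le0.03p$. However, (C.1) implies $\mathbb E|\hat u|^2\ge p/16$. This contradiction shows that the regret exceeds $n\Delta/4\gtrsim(dk)^{2/3}\sqrt n$.

*Rescaling.* Since $n\ge d^5$ and $k\ge\sqrt d$, we have $r\gtrsim1$ and $\Delta r\le d^{-1/2}$. Thus $\sup|f|+\max_t|\epsilon_t|\le C_1\sqrt{\log n}$ outside an event of probability $n^{-10}$, for an absolute constant $C_1$. By Cauchy–Schwarz, that event contributes $O(1/n)$ to the expected regret. Outside it, the losses
$$f_t=\frac12+\frac{f+\epsilon_t}{2C_1\sqrt{\log n}}$$
satisfy Assumption 1 with $s=1$ and $v_t=0$, and they give equivalent feedback. The claim follows. ∎
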